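# Almost Pareto-Dominated Alternatives: The Limits of River, and the Headwater Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The River method is independent of Pareto-dominated alternatives. We show that this protection does not survive two dissenting voters. A *decoy* is a new alternative that all but at most $d$ voters rank below some fixed original alternative. For $d\ge2$, and on profiles whose margins are sufficiently separated relative to $d$, suitably placed decoys can make any member of the defensible set the River winner, even a Condorcet loser of the original election. No refinement of Split Cycle admits a larger set of outcomes. We then construct *Headwater*, a polynomial-time refinement of Split Cycle that takes $d$ as a parameter and breaks ties by one voter's ranking. It is monotonic and independent of clones, of Smith-dominated alternatives, and of Pareto-dominated alternatives. If the margins among the $m$ original alternatives are sufficiently separated relative to $md$, it elects their River winner however many decoys are added. Separation of order $d$ is necessary for every refinement of Split Cycle.

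## 1 Introduction

When an election has no Condorcet winner, some majority objects to every possible choice. An alternative is *immune* if each such objection can be rebutted by a path of majorities that are at least as strong [8, 10]. Split Cycle [10] selects all immune alternatives. Ranked Pairs [17], Beat Path [16], and Stable Voting [11] select among them.

Döring, Brill, and Heitzig [3] showed that all four methods can be disturbed by adding an alternative that every voter ranks below an existing one. They proposed *River*, a refinement of Split Cycle that satisfies *independence of Pareto-dominated alternatives* (IPDA), a condition going back to Fishburn [5]. They extended this to *quasi-Pareto dominance*. That notion does not ask for unanimity, but the dominating alternative must still do at least as well against every third alternative. Subsequent work showed that River remains tractable under parallel-universe tiebreaking [4].

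In a large electorate, even a plainly inferior copy of a proposal may be preferred to it by a few voters. One would like such copies to be harmless as well, unless the election is close. Similar questions have been studied for approximate clones [2, 15]. In particular, Delemazure [2] shows that an approximate clone can change the winner of Ranked Pairs or Beat Path. His example is a close election, in which the deviating voters outnumber the gaps between the decisive margins. We consider elections that are far from close, and we allow many inferior alternatives.

### Our contribution

Consider $n$ voters and $m$ original alternatives. An agenda setter adds *decoys*, each ranked below some original alternative by all but at most $d$ voters. As in IPDA, the positions of the decoys on the ballots are otherwise unrestricted. The original profile is *$s$-separated* if its positive margins differ from each other and from $0$ by more than $2s$, and from $n$ by more than $4s$.

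1. **River is as vulnerable as a refinement of Split Cycle can be.** For $d\ge 2$ and $d$-separated profiles, the alternatives that decoys can turn into River winners are exactly the *defensible* ones, whatever the tiebreaker (Theorem 3.2). These can include the Condorcet loser, and no refinement of Split Cycle admits more. On the same profiles, Ranked Pairs never leaves the original Smith set. When a fixed vulnerable election is replicated, $\Theta(n/d)$ decoys are necessary and sufficient to change River's winner (Corollary 3.5).

2. **The vulnerability can be removed.** For each tolerance $d<n/2$ we construct *Headwater*. It is a resolute, neutral, monotonic refinement of Split Cycle that is independent of clones and of Smith- and Pareto-dominated alternatives (Theorem 5.1). On $md$-separated profiles, no number of decoys changes its winner (Theorem 5.2).

3. **Some separation is unavoidable.** For $d\ge2$, one decoy changes the outcome of every refinement of Split Cycle on a certain $(d-2)$-separated profile (Proposition 5.3).

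Our attack moves a proposal up the ballots a few voters at a time. This is the classical device behind near-unanimous majority cycles [18], and it is in the spirit of McKelvey's agenda theorem [13]. The defensible set comes from work on immunity and on no-show paradoxes [8, 12, 14], and was named by Holliday [9].

Section 2 gives the definitions, and Section 3 analyzes River. Section 4 defines Headwater, and Section 5 establishes its properties. The result marked $(\star)$ is proved in the appendix.

## 2 Preliminaries

A *profile* assigns to each of the voters $1,\dots,n$ a strict ranking $\succ_i$ of a finite set of alternatives. It will be convenient to count opponents instead of margins. The *dissent* of the edge $(u,v)$ is
$$\delta(u,v)=|\{i: v\succ_i u\}|.$$
Thus $\delta(u,u)=0$, and for $u\ne v$ the margin of $u$ over $v$ is $n-2\delta(u,v)$. Stronger edges have smaller dissent. Since rankings are transitive,
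$$\delta(u,w)\le\delta(u,v)+\delta(v,w).$$

For $u\neq v$, we say that $u$ *defeats* $v$ if $\delta(u,v)<n/2$, and that $u$ *$d$-dominates* $v$ if $\delta(u,v)\le d$. Pareto dominance is $0$-dominance. A profile is *uniquely weighted* if all edges between distinct alternatives have different dissents. The *Smith set* $Sm(P)$ is the smallest nonempty set whose members defeat all non-members. A *Condorcet loser* is defeated by all other alternatives.

### 2.1 Immunity and Defensibility

**Definition 2.1.** An alternative $a$ is *immune* if, for every $b$ that defeats $a$, there is a path from $a$ to $b$ whose edges have dissent at most $\delta(b,a)$. It is *defensible* if, for every such $b$, some $y\ne b$ has $\delta(y,b)\le\delta(b,a)$.

We write $SC(P)$ for the set of immune alternatives and $\mathit{Def}(P)$ for the set of defensible ones.

### 2.2 Social Choice Functions

A social choice function $F$ maps each profile to a nonempty set of winners. It is a *refinement of Split Cycle* if $F(P)\subseteq SC(P)$ for all $P$. It is *resolute* if there is always a single winner, which we then also denote by $F(P)$.

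Ranked Pairs ($RP$) and River ($RV$) go through the edges of dissent at most $n/2$ in order of increasing dissent, with a *tiebreaker* ordering edges of equal dissent. Ranked Pairs adds an edge to its diagram unless this closes a cycle. River also skips an edge whose head already has an incoming edge. Both elect the unique alternative without an incoming edge.

We will use another description of River. An *owner map* on a set $B$ is a map $o\colon B\to B$ with $o(o(v))=o(v)$ for all $v$. Its fixed points are the *roots*. To *process* a pair $(x,z)$ means the following: if $z$ is a root and $o(x)\neq z$, then everything owned by $z$ passes to $o(x)$. In that case we say that $z$ is *absorbed*.

Once $(x,z)$ has been processed, either $z$ is not a root or $o(x)=z$, and this disjunction stays true. Hence **processing a pair again has no effect**. After all pairs of dissent at most $n/2$ have been processed, only one root is left.

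River starts from the identity map and processes all pairs by increasing dissent. The owner of an alternative is the root of its current tree, and the last root wins.

### 2.3 Decoys and Separated Profiles

Throughout, $d$ and $s$ are nonnegative integers.

**Definition 2.2.** A *$d$-extension* of $P$ is a profile $Q$ obtained by inserting new alternatives, the *decoys*, into the rankings of $P$, such that each decoy $x$ is $d$-dominated by an original alternative $p(x)$, its *patron*.

We put $p(y)=y$ for originals $y$. The triangle inequality gives
$$\delta(p(x),z)\le\delta(x,z)+d\qquad\text{for all }x,z.\tag{1}$$

**Definition 2.3.** A profile with at least two alternatives is *$s$-separated* if the dissents $\delta(u,v)$ with $u\ne v$ all exceed $2s$, and differ from each other and from $n/2$ by more than $s$.

This is the condition stated for margins in the introduction. A uniquely weighted profile without Pareto dominance is $0$-separated. It becomes $s$-separated when each voter is replaced by $2s+1$ copies. Every $s$-separated profile has $n>4s$.

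**Observation 2.4.** *Let $Q$ be a $d$-extension of a $d$-separated profile, let $u$ be an original, and let $x\ne u$. Then $\delta(x,u)>d$. If $\delta(x,u)\le n/2$, then $p(x)\ne u$.*

Indeed, if $p(x)=u$, then $\delta(x,u)\ge n-d>n/2$. Otherwise (1) gives $\delta(x,u)>2d-d$.

The next lemma is the basis of all our positive results.

**Lemma 2.5.** *Let $P$ be $s$-separated and let $Q$ extend $P$. Let $o$ be an owner map on a set $B$ of alternatives of $Q$ whose roots are exactly the originals, with $\delta(o(x),x)\le s$ for all $x\in B$. Then processing all pairs in $B$ by increasing dissent, with ties in any order, leaves $RV(P)$ as the last root.*

*Proof.* An alternative $x$ and its initial owner $u$ have the same owner at all times. So processing $(x,z)$ has the same effect as processing $(u,z)$, and we count it as an occurrence of $(u,z)$. Only first occurrences of pairs of distinct originals can have an effect.

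By the triangle inequality, the first occurrence of $(u,z)$ has dissent between $\delta(u,z)-s$ and $\delta(u,z)$. By separation, these first occurrences come in the order in which River processes the pairs of $P$. ∎

## 3 River under Decoys

### 3.1 The Alternatives That Can Be Elected

We begin with a limit that applies to every refinement of Split Cycle.

**Proposition 3.1.** *If $Q$ is a $d$-extension of a $d$-separated profile $P$, then $SC(Q)\subseteq \mathit{Def}(P)$.*

*Proof.* A decoy is defeated by its patron with dissent at most $d$. By Observation 2.4, no edge into the patron is that strong. So no decoy is immune.

Let $a$ be an immune original, and let the original $b$ defeat $a$. The last edge $(x,b)$ of a rebutting path has $\delta(x,b)\le\delta(b,a)<n/2$. Hence $y=p(x)$ differs from $b$, and $\delta(y,b)\le\delta(b,a)+d$ by (1). Separation yields $\delta(y,b)<\delta(b,a)$. ∎

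River attains this limit as soon as two voters may dissent.

**Theorem 3.2.** *Let $d\ge2$, let $P$ be a $d$-separated profile with $m$ alternatives, and let $a\in \mathit{Def}(P)$. There is a $d$-extension $Q$ with at most $3mn/d$ decoys such that $RV(Q)=a$ for every tiebreaker.*

The idea is to give $a$ a slightly more effective copy of each rival's strongest opponent. A chain of decoys attaches this copy to the tree of $a$ before its patron can claim it.

*Proof.* **Construction.** For each original $b\ne a$, choose an original $y_b\ne b$ minimizing $\delta(y_b,b)$. Then
$$\delta(y_b,b)\le\delta(b,a).\tag{2}$$
This follows from defensibility if $b$ defeats $a$, and from $\delta(a,b)\le\delta(b,a)$ otherwise.

Since $\delta(y_b,b)>2d$, we can choose a set $D_b$ of $d$ voters who rank $b$ above $y_b$. Fix one voter $i_b\in D_b$. Split the voters outside $D_b$ into $\ell=\lceil (n-d)/(d-1)\rceil$ blocks of size at most $d-1$.

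The originals divide each ballot into $m+1$ slots. For each $b\ne a$ we add the following decoys.

- The decoy $e_b$ goes into the top slot of voter $i_b$, and into the slot directly below $a$ for all other voters.
- For $0\le j\le\ell$, the decoy $x_{b,j}$ goes into the top slot for the voters in $D_b$. It goes directly below $y_b$ for the voters in the first $j$ blocks, and into the bottom slot for the rest.

List the decoys with all the $e_b$ first, followed by the $x_{b,j}$, grouped by $b$ and with $j$ increasing. Within a slot, earlier decoys are ranked higher.

This is a $d$-extension, with $p(e_b)=a$ and $p(x_{b,j})=y_b$. As $\ell\le 2n/d$ and $2\le n/d$, it has $(m-1)(\ell+2)\le 3mn/d$ decoys.

**The strong edges.** Call an edge *strong* if its dissent is at most $d-1$. Every decoy has a strong incoming edge:

- $(a,e_b)$ is opposed only by $i_b$;
- $(e_b,x_{b,0})$ is opposed only by $D_b\setminus\{i_b\}$;
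- $(x_{b,j-1},x_{b,j})$ is opposed only by voters in block $j$.

We claim that every strong edge ends at a decoy and starts at $a$ or at an earlier decoy. By Observation 2.4, no strong edge ends at an original. An edge into $x_{b,j}$ from an original or a later decoy is opposed by all of $D_b$.

It remains to consider $(v,e_b)$, where $v$ is a later decoy or an original other than $a$. More than $2d$ voters rank $a$ at least as high as $p(v)$. At most $d$ voters rank $v$ above $p(v)$. So more than $d$ voters rank $v$ below $a$, and they all rank it below $e_b$. This proves the claim.

The strong edges therefore form an acyclic graph, and River processes them first. Afterwards every decoy has an incoming edge in the diagram and lies in the tree rooted at $a$.

**The remaining edges.** Suppose that River at some point adds an edge $(b,a)$. Until then $a$ is a root, and $b$ is outside its tree. So $b$ is an original. By construction,
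$$\delta(x_{b,\ell},b)=\delta(y_b,b)-d .$$
By (2), the first edge into $b$ was therefore processed before $(b,a)$. By the choice of $y_b$, its tail is a decoy. At that moment the tail was in the tree of $a$, and $b$ was the root of another tree. So the edge was added and $b$ joined the tree of $a$, a contradiction.

Hence $a$ never receives an incoming edge, and it wins. ∎

**Example 3.3.** Let $b_1,b_2,b_3$ defeat $a$ with margins $2,4,6$. Let the cycle $b_1\to b_2\to b_3\to b_1$ have margins $8,10,12$. By Debord's theorem [1], any assignment of even margins is realized by a profile. Add one ranking and its reverse to exclude Pareto dominance, and replicate the voters to make the profile $s$-separated for any desired $s\ge2$.

River elects $b_2$, and $a$ is the Condorcet loser. But $a$ is defensible. So decoys with at most two dissenters each make $a$ the River winner, however large $s$ is.

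### 3.2 The Number of Decoys and Dissenters

The attack needs many decoys, because River does withstand a few.

**Proposition 3.4.** *Let $k\ge1$, let $P$ be $kd$-separated, and let $Q$ be a $d$-extension with at most $k$ decoys. Then $RV(Q)=RV(P)$ for every tiebreaker.*

*Proof.* Stop River after the edges of dissent at most $d$. None of them ends at an original, so no edge $(p(x),x)$ has been rejected for closing a cycle. The roots are thus exactly the originals.

Every decoy $x$ is joined to its root by at most $k$ edges, so $\delta(o(x),x)\le kd$. Since processing a pair again has no effect, Lemma 2.5 applies to the rest of the run. ∎

**Corollary 3.5.** *Fix a $0$-separated profile $P_0$ with a defensible alternative other than its River winner. Let $P$ consist of $2s+1$ copies of $P_0$, with $n$ voters in total, and let $2\le d\le s$. The least number of decoys in a $d$-extension that changes River's winner is $\Theta(n/d)$, with constants depending only on $P_0$.*

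*Proof.* This number exceeds $s/d$ by Proposition 3.4. It is at most $3mn/d$ by Theorem 3.2. ∎

In particular, if a small fixed fraction of the voters may dissent, the number of decoys needed does not grow with $n$.

Theorem 3.2 does not extend to $d=1$. Take a $1$-extension of a $1$-separated profile, and break ties in favor of edges that start at originals. After the edges of dissent $0$, every non-root is Pareto-dominated by its root. Each decoy that is still a root is then attached to an original that $1$-dominates it. Lemma 2.5 with $s=1$ shows that the winner is unchanged.

### 3.3 Comparison with Ranked Pairs

Although Ranked Pairs violates IPDA, it resists the manipulation in Example 3.3.

**Proposition 3.6.** *If $Q$ is a $d$-extension of a $d$-separated profile $P$, then $RP(Q)\in Sm(P)$ for every tiebreaker.*

*Proof.* For each decoy $x$, the edge $(p(x),x)$ is added, since it precedes all edges into $p(x)$. The diagram is acyclic, so some $b\in Sm(P)$ cannot be reached in it from any other member of $Sm(P)$.

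Suppose that the diagram contains an edge $(x,b)$. Then $y=p(x)$ differs from $b$, and $\delta(y,b)\le n/2+d$ by (1). By separation, $y$ defeats $b$, so $y\in Sm(P)$. But $y$ reaches $b$ in the diagram, a contradiction. Hence $b$ wins. ∎

## 4 The Headwater Method

River attaches each decoy to its strongest opponent and then forgets where the chain began. Small steps can therefore add up to a large drift. Headwater instead traces each alternative $x$ upstream, and compares the candidates at every step by their dissent against $x$ itself. It then runs River from the resulting owner map.

Fix a tolerance $d<n/2$ and a profile. Let $B$ be the set of alternatives that are not Pareto-dominated. For $0\le t\le d$, let $G_t$ be the graph of $t$-dominance on $B$, and put $G=G_d$. A *source component* is a nonempty, strongly connected set of vertices that no edge enters from outside.

**Springs.** An alternative is *eligible* if it lies in a source component of $G_t$ for every $t\le d$. Each source component of $G_t$ contains one of $G_{t-1}$, so each source component of $G$ has an eligible member. Its *spring* is the eligible member that voter 1 ranks highest. This amounts to applying Beat Path [16] inside the component, with a tiebreaking voter as in [19].

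**Upstream search from $x\in B$.** Call $u$ *closer* than $v$ if $\delta(u,x)<\delta(v,x)$, or if these are equal and $u\succ_1v$. Keep a stack of disjoint sets, initially the single set $\{x\}$. A *candidate* is a vertex outside the top set that has an edge of $G$ into it. As long as there is a candidate, *select* the closest one, $v$:

- If $v$ is in no set of the stack, push $\{v\}$.
- Otherwise, merge the set containing $v$ with all sets above it.

The stack mechanism is the one used in path-based algorithms for strong components and optimum branchings [6, 7]. Each set on the stack is strongly connected and has an edge into the set beneath it, if there is one. The search stops after at most $2|B|$ selections. Its top set is then a source component from which $x$ is reachable. If $x$ lies in a source component, the search ends with that component.

**Definition 4.1.** *Headwater with tolerance $d$*, written $HW_d$, operates as follows.

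1. Delete the Pareto-dominated alternatives and determine the springs.
2. For each $x\in B$, let $o(x)$ be the spring of the component with which the upstream search from $x$ ends.
3. In rounds $t=0,\dots,\lfloor n/2\rfloor$, go through the alternatives $x\in B$ in the order of voter 1. In *step $(t,x)$*, process all pairs $(x,z)$ with $\delta(x,z)\le t$.
4. Elect the last root.

Headwater is resolute and runs in polynomial time. Since repetitions have no effect, the rounds simply process the pairs by increasing dissent. If no alternative $d$-dominates another, Headwater is River with ties broken lexicographically by the ranking of voter 1.

**Proposition 4.2.** *Headwater is a refinement of Split Cycle.*

*Proof.* Fix $t\ge d$. Until the end of round $t$, each $v\in B$ is reachable from its owner along edges of dissent at most $t$. This holds initially by the search. It is preserved when $(x,z)$ is processed, by joining the paths from $o(x)$ to $x$ and from $z$ to $v$ with the edge $(x,z)$.

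Let $a$ be the winner, let $b\in B$ defeat $a$, and put $t=\delta(b,a)$. If $t\le d$, then $b$ lies in the source component of $a$ in $G_t$, which contains a rebutting path. If $t>d$, then $o(b)=a$ at step $(t,b)$, since $a$ is not absorbed. The first paragraph then provides the path.

If $b\notin B$ defeats $a$, choose $b'\in B$ that Pareto-dominates $b$. Then $b'\ne a$ and $\delta(b',a)\le\delta(b,a)$. Append $(b',b)$ to a rebutting path for $b'$. ∎

## 5 Axiomatic Properties

Table 1 compares the three methods.

| | $RP$ | $RV$ | $HW_d$ |
|---|:-:|:-:|:-:|
| Refinement of Split Cycle | ✓ | ✓ | ✓ |
| Monotonicity | ✓ | ✓ | ✓ |
| Independence of clones | ✓ | ✓ | ✓ |
| ISDA | ✓ | ✓ | ✓ |
| IPDA | ✗ | ✓ | ✓ |
| Winners of $d$-extensions of $P$ | within $\mathit{Def}(P)\cap Sm(P)$ | all of $\mathit{Def}(P)$ | only $RV(P)$ |

**Table 1.** The first five rows for $RP$ and $RV$ are as reported in [3] and may require suitable tiebreakers. The last row assumes that $d\ge2$ and that $P$ is $md$-separated.

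*Anonymity* and *neutrality* require symmetric treatment of voters and of alternatives, respectively. *Monotonicity* requires that the winner still wins after moving up one position on one ballot. *ISDA* requires that deleting an alternative outside the Smith set does not change the winner. *IPDA* requires the same for a Pareto-dominated alternative.

A set of *clones* is ranked consecutively by every voter. *Independence of clones* requires that collapsing such a set into one alternative preserves the winner, except that a winning clone is replaced by that alternative.

**Theorem 5.1** $(\star)$. *For every $d<n/2$, Headwater satisfies neutrality, monotonicity, independence of clones, ISDA, and IPDA on all profiles. It is anonymous on uniquely weighted profiles.*

As a refinement of Split Cycle, Headwater also satisfies Pareto efficiency and the Smith, Condorcet winner, and Condorcet loser criteria [10].

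### 5.1 Independence of Almost Pareto-Dominated Alternatives

For River, the separation required in Proposition 3.4 grows with the number of decoys, and Corollary 3.5 shows that it must. For Headwater, the number of decoys is irrelevant.

**Theorem 5.2.** *Let $P$ be an $md$-separated profile with $m$ alternatives. For every $d$-extension $Q$ of $P$,*
$$HW_d(Q)=HW_d(P)=RV(P).$$

*Proof.* By Observation 2.4, all originals belong to $B$ and have no incoming edge in $G$. Every decoy in $B$ has an incoming edge from its patron. So the springs are exactly the originals.

Let $x\in B$ be a decoy. Let $x=v_0,v_1,\dots,v_k$ be the alternatives put on the stack by the search from $x$, in order. The top set always contains the most recent one, $v_j$. The search stops as soon as it pushes an original. Until then, $p(v_j)$ is a candidate. Hence $v_k=o(x)$ is an original, and the selection rule gives
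$$\delta(v_{j+1},x)\le\delta(p(v_j),x)\qquad(0\le j<k).$$

Put $f_j=\delta(p(v_j),x)$. Then $f_0\le d$, and (1) gives $f_{j+1}\le f_j+d$. So each new maximum of this sequence exceeds the previous maximum by at most $d$. There are only $m$ possible patrons, so the sequence takes at most $m$ distinct values. It follows that
$$\delta(o(x),x)=f_k\le md .$$

Lemma 2.5 with $s=md$ yields $HW_d(Q)=RV(P)$. The case $Q=P$ gives the other equality. ∎

### 5.2 The Need for Separation

No refinement of Split Cycle can ignore decoys in close elections.

**Proposition 5.3.** *For every $d\ge2$ there are a $(d-2)$-separated profile $P$ with three alternatives and a $d$-extension $Q$ with one decoy such that $SC(P)\cap SC(Q)=\emptyset$.*

*Proof.* Take $10d$ voters with ranking $abc$, $9d+1$ with $bca$, and $8d$ with $cab$. The defeats have dissents
$$\delta(c,a)=10d,\qquad\delta(a,b)=9d+1,\qquad\delta(b,c)=8d.$$
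As $n=27d+1$, the profile is $(d-2)$-separated. Its only immune alternative is $a$.

Let $d$ of the $abc$ voters rank a decoy $x$ first, and let everybody else rank it directly below $c$. Then $x$ defeats $a$ with dissent $9d$. Every edge leaving $a$ has larger dissent, so $a$ is no longer immune. ∎

If immunity is the only requirement, this bound is almost exact. Change Definition 4.1 so that $o(x)$ is the closest spring from which $x$ is reachable in $G$. The proof of Proposition 4.2 is unaffected. In a $d$-extension of a $d$-separated profile $P$ we now have $\delta(o(x),x)\le d$, so the winner is $RV(P)$ by Lemma 2.5. We do not claim that this variant is monotonic.

## 6 Discussion

River's protection against dominated alternatives fails when two voters may dissent and many alternatives may be added. On separated profiles, the agenda setter can then reach the whole defensible set. This is a worst-case statement: the attack needs fine control over where the decoys are ranked, and different decoys may have different dissenters.

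Headwater shows that immunity, monotonicity, and independence of clones do not force this weakness. It departs from River only when near-unanimous majorities are present, although it is then harder to carry out by hand. We have not shown that it retains River's independence of quasi-Pareto-dominated alternatives.

Two questions remain. First, can a resolute and monotonic refinement of Split Cycle ignore all decoys at separation $O(d)$ instead of $md$? Second, can one such rule work for all $d$ at once, without being given a tolerance?

## Appendix A: Proofs for the Basic Axioms

This appendix proves Theorem 5.1.

### A.1 Neutrality, Anonymity, IPDA, and ISDA

*Neutrality.* The procedure never refers to the names of the alternatives.

*Anonymity.* Let the profile be uniquely weighted. Then the search meets no ties, and each round processes at most one new pair of distinct alternatives. Moreover, $G_t$ has at most one edge more than $G_{t-1}$. A source component of $G_t$ therefore contains only one source component of $G_{t-1}$, since two would each need a new entering edge. As $G_0$ has no edges, each source component of $G$ has exactly one eligible member. So the tiebreaking ranking has no influence.

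*IPDA.* Deleting a Pareto-dominated alternative does not change $B$.

*ISDA.* Let $S$ be the Smith set. Every edge entering $S$ has dissent greater than $n/2$. Hence $B\cap S$, the springs in $S$, and the initial owners of the members of $B\cap S$ are the same as in the profile restricted to $S$. No step of an alternative outside $S$ absorbs a root in $S$. So the winner is that of the restricted profile. Deleting an alternative outside $S$ does not change $S$.

### A.2 Monotonicity

Let $a=HW_d(Q)$, and obtain $Q'$ by moving $a$ up one position on one ballot. Primes refer to $Q'$. Dissents of edges leaving $a$ do not increase, those of edges entering $a$ do not decrease, and all others are unchanged.

Thus $B'=B\setminus X$, where $X$ consists of the members of $B$ that $a$ Pareto-dominates in $Q'$. Put $X^+=X\cup\{a\}$. For all $u\in X^+$ and $v\in B'\setminus\{a\}$,
$$\delta'(a,v)\le\delta(u,v),\qquad\text{and}\qquad u\succ_1v\ \text{ implies }\ a\succ_1'v.\tag{3}$$

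**Springs.** Fix $t\le d$, and let $K_t$ be the source component of $a$ in $G_t$. No edge of $G_t'$ enters $K_t\setminus X$, so this set contains a source component $K_t'$ of $G_t'$.

Moreover, $a$ reaches every other vertex of $K_t\setminus X$ in $G_t'$. To see this, take a path from $a$ in $G_t$, and use (3) to go from $a$ directly to the successor of its last vertex in $X^+$. Hence $K_t'$ contains $a$, and it is the only source component of $G'_t$ that meets $K_t\setminus X$.

Any other source component $L$ of $G_t'$ is also one of $G_t$. Its internal edges are unchanged. An edge $(u,v)$ of $G_t$ entering $L$ would give an entering edge $(u,v)$ or $(a,v)$ of $G_t'$.

It follows that $a$ is eligible in $Q'$, and that every alternative eligible in $Q'$ is eligible in $Q$. Since $K_d'\subseteq K_d$, the spring of $K_d'$ is $a$. Every other source component of $G'$ keeps its spring, because the profile restricted to it is unchanged.

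**Initial owners.** We claim that
$$o'(x)\in\{o(x),a\}\qquad\text{for all }x\in B'.\tag{4}$$
If the search from $x$ in $Q'$ visits $K_d\setminus X$, it stays there and ends with $K_d'$. Then $o'(x)=a$.

Otherwise $x\neq a$, and this search never selects $a$. We show that the search in $Q$ makes the same selections. Suppose that the stacks agree so far. The candidates outside $X^+$ are the same in both searches and are ordered in the same way. If the search in $Q$ selected some $u\in X^+$, then by (3), $a$ would be the closest candidate in $Q'$, which is excluded. So both searches select the same alternative, or both stop. They end with the same component, and $o'(x)=o(x)$.

**The rounds.** Run both elections side by side. In each round, the steps of the alternatives in $B'\setminus\{a\}$ occur in the same order, and we execute them jointly. By (3), we can schedule the step of $a$ in $Q'$ before all steps of members of $X^+$ in $Q$.

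We show that every step preserves (4). Since $o(a)=a$ throughout, (4) implies $o'(a)=a$.

- *Step $(t,a)$ in $Q'$.* Owners change only to $a$.

- *Step $(t,u)$ in $Q$, with $u\in X^+$.* Property (4) could fail only for some $v$ with $o(v)=o'(v)=z\ne a$ and $\delta(u,z)\le t$. But then $\delta'(a,z)\le t$ by (3). So $z$ cannot be a root in $Q'$ after step $(t,a)$, a contradiction.

- *A joint step $(t,x)$.* If $\delta'(x,a)\le t$, then $\delta(x,a)\le t$. As $a$ is not absorbed in $Q$, this forces $o(x)=a$, and hence $o'(x)=a$. So $a$ is not absorbed in $Q'$ and keeps everything it owns there. Any other $v\in B'$ has $o(v)=o'(v)=z\ne a$, with $\delta(x,z)=\delta'(x,z)$. Its two owners either both stay, or become $o(x)$ and $o'(x)$, which satisfy (4).

Thus $a$ is a root in $Q'$ at the end, and $HW_d(Q')=a$. ∎

### A.3 Independence of Clones

Let $C$ be a set of clones in $Q$. Let $P$ arise by collapsing $C$ into one alternative $c$, and let $\pi$ be the collapsing map. Superscripts indicate the profile.

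A non-clone is Pareto-dominated in $Q$ if and only if it is in $P$. If $c$ is Pareto-dominated, then so are all clones, and the two computations coincide. Otherwise some clones survive, and from now on $C$ denotes the survivors. We show that
$$\pi(o^Q(v))=o^P(\pi(v))\qquad\text{for all }v\in B^Q\tag{5}$$
holds initially and throughout the rounds.

**Springs.** If $c$ has an incoming edge in $G_t^P$, the source components of $G_t^Q$ are the preimages of those of $G_t^P$. Otherwise the same is true, except that $\{c\}$ is replaced by the source components of the induced graph $G^Q_t[C]$.

Some clone lies in a source component of $G_t^Q[C]$ for every $t\le d$. Hence $c$ is eligible if and only if some clone is. Eligibility of non-clones is the same in both profiles. Since voter 1 ranks the clones consecutively, $\pi$ maps the spring of each source component $K$ of $G^Q$ to the spring of $\pi(K)$.

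**Initial owners.** Compare the search from $x$ in $Q$ with the search from $\pi(x)$ in $P$. Let $c_1$ be the closest clone, which is $x$ itself if $x\in C$. The closeness order on $c_1$ and the non-clones agrees with the order in $P$. So the searches agree until they put $c_1$ and $c$ on their stacks, if they ever do. If $c$ has no incoming edge, they then end inside $C$ and at $\{c\}$, respectively.

Otherwise, let $w$ be the closest in-neighbor of $c$. Whenever the top set in $Q$ consists of clones, $w$ is the closest candidate outside $C$. So the search in $P$ selects $w$, and the search in $Q$ does so after possibly selecting some clones. The stacks are now related in one of two ways.

- **(A)** In $P$, the set $\{c\}$ lies directly beneath a set containing $w$. The stack in $Q$ is the same, except that $\{c\}$ is replaced by consecutive sets of clones, the lowest of which contains $c_1$.
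- **(B)** In $P$, one set contains both $c$ and $w$. The stack in $Q$ is the same, except that $c$ is replaced by some clones, including $c_1$.

We check that one of these relations continues to hold. Suppose first that the top set contains no clone. Then both searches stop, or they select the same non-clone, or they select $c$ and $c_1$. A merge that involves $\{c\}$ turns (A) into (B). Every other move preserves the current relation.

In the remaining case, (B) holds and $c$ is in the top set. The candidates outside $C$ are the same in both searches. So the search in $Q$ either does what the search in $P$ does, or selects a new clone. In the latter case, it goes on selecting clones until it selects a member of the former top set, at the latest $w$. The net effect is to add clones to that set. This preserves (B) and can happen only finitely often.

The final components therefore correspond under $\pi$, and (5) holds initially.

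**The rounds.** Match step $(t,x)$ in $Q$ with step $(t,\pi(x))$ in $P$. The steps of the clones are consecutive, so this merely repeats step $(t,c)$, which has no further effect.

Consider an alternative $v$ with current owner $z=o^Q(v)$. If $x$ and $z$ are not both clones, then $\delta^Q(x,z)=\delta^P(\pi(x),\pi(z))$. So the owners of $v$ and $\pi(v)$ either both stay, or become $o^Q(x)$ and $o^P(\pi(x))$, which correspond by (5).

If $x$ and $z$ are both clones, then $c$ is a root in $P$, and $o^Q(x)$ is a clone by (5). After the step, $v$ is still owned by a clone, and $\pi(v)$ is still owned by $c$.

Thus (5) holds at the end, and $\pi(HW_d(Q))=HW_d(P)$. ∎
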